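# A Short Proof of Universal Approximation for Tensor Product Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional ANOVA model explains a prediction through low-dimensional components, which the sum-to-zero condition makes identifiable. Tensor Product Neural Networks (TPNN), introduced by Park et al. (2025a), satisfy this condition by design. Their main theorem says that $K$ basis networks approximate any Lipschitz component of order $d$ with uniform error $O(K^{-1/d})$. Its proof keeps the constraint at every stage, which takes several tail estimates and two nested inductions. We give a proof that needs neither: we approximate the component without the constraint and center the result once. The proof treats all orders together, gives an explicit constant, and makes no assumption on the marginal distributions.

## 1. Introduction

A prediction model is easier to interpret when it is a sum of functions of a few features each. The functional ANOVA model has this form. Its components can be interpreted only if they are unique, and the usual way to make them so is to require that each integrates to zero in every one of its arguments.

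Park et al. (2025a) built this requirement into a neural network, the TPNN, and showed that it approximates every Lipschitz component (their Theorem 3.3). To our knowledge, theirs is the only existing proof. It constructs an approximant that already satisfies the constraint, and then splits off basis networks one threshold and one coordinate at a time, preserving the constraint at each split.

Our starting point is that a basis network is, up to a scalar, a product of centered sigmoids. Hence the classical centering operator sends *any* tensor product expansion in sigmoids and constants to a TPNN. This operator is bounded and fixes the target, so only an unconstrained approximation problem remains. We solve that problem by adding logistic noise to the input and rounding to a grid.

This paper makes three contributions.

- We give a short, self-contained proof of the universal approximation theorem for TPNN, with the same rate and the same number of basis networks.
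- We remove the assumption that the marginals have densities bounded above and below. The theorem therefore covers empirical distributions and discrete features.
- We show, by changing only the coefficients, that the constant can be taken independent of the order of the component.

## 2. Background

### 2.1. Notation

We write $[p]=\{1,\dots,p\}$. For $j\in[p]$, the $j$th feature lies in a Borel set $\mathcal X_j\subseteq[-a,a]$, where $a>0$, and $\mu_j$ is a probability measure on $\mathcal X_j$. For nonempty $S\subseteq[p]$, put $\mathcal X_S=\prod_{j\in S}\mathcal X_j$. For a function of $\mathbf x_S=(x_j)_{j\in S}$, the norm $\|\cdot\|_\infty$ is the supremum norm over $\mathcal X_S$.

For $L>0$, we call $g$ *$L$-Lipschitz* if $|g(\mathbf x)-g(\mathbf y)|\le L\|\mathbf x-\mathbf y\|_1$. Using the $\ell_1$ norm loses no generality, since every norm satisfies $\|\mathbf z\|\le(\max_j\|\mathbf e_j\|)\|\mathbf z\|_1$, where the $\mathbf e_j$ are the coordinate vectors. For another norm, multiply $L$ by $\max_j\|\mathbf e_j\|$. This factor is 1 for every $\ell_r$ norm.

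### 2.2. Functional ANOVA model

The functional ANOVA model of order $d$ is
$$
f(\mathbf x)=\beta_0+\sum_{1\le|S|\le d}f_S(\mathbf x_S).
$$
Extracting a component by subtracting the mean in each coordinate goes back to Hoeffding (1948), and Kuo et al. (2010) describe it in terms of commuting projections. Lengerich et al. (2020) call the operation purification, and Park et al. (2025a) discuss it as a post-processing step for other networks. Bhattacharya et al. (2023) center network approximants of low-order components. Sudjianto and Zhang (2027) note that centering a bilinear interpolant amounts to centering its univariate factors. We use the same elementary fact for sigmoids.

Two later approximation results are related. Park et al. (2025b) treat identifiable decision trees by approximating with one large tree and then decomposing it into small ones. Park et al. (2026) obtain Hölder rates for a different architecture, whose basis functions need not satisfy the sum-to-zero condition.

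### 2.3. Tensor product basis

Tensor products of univariate bases are a standard tool for the functional ANOVA model (Huang, 1998). Approximation by products of differences of sigmoids was studied, without the constraint, by Anastassiou (2011) and Costarelli and Spigler (2013). Park et al. (2025a) use such differences too.

Our unconstrained approximant is of this known type. We bound its error by writing it as an expectation, as in Bernstein's (1912) proof of the Weierstrass theorem. The representation of a sigmoid through logistic noise is the familiar latent variable form of logistic regression.

## 3. Tensor Product Neural Networks

This section recalls the model of Park et al. (2025a) and states the results. The proofs are in Appendices A and B.

### 3.1. Sum-to-zero condition

A component $f_S$ satisfies the *sum-to-zero condition* if
$$
\int_{\mathcal X_j}f_S(\mathbf x_S)\,\mu_j(dx_j)=0\qquad\text{for all }j\in S\text{ and all }\mathbf x_{S\setminus\{j\}}. \tag{1}
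$$

### 3.2. ANOVA-TPNN

**Main effects.** Let $\sigma(u)=1/(1+e^{-u})$. For $\theta=(b,\gamma)\in\mathbb R\times(0,\infty)$, write
$$
s_\theta(x)=\sigma\Big(\frac{x-b}{\gamma}\Big),\qquad \eta_j(\theta)=\int s_\theta\,d\mu_j>0 .
$$
The basis network for feature $j$ is
$$
\phi_j(x|\theta)=1-s_\theta(x)-\frac{1-\eta_j(\theta)}{\eta_j(\theta)}\,s_\theta(x).
$$
This equals $1-s_\theta(x)/\eta_j(\theta)$. Thus a centered sigmoid is a multiple of a basis network:
$$
s_\theta(x)-\int s_\theta\,d\mu_j=-\eta_j(\theta)\,\phi_j(x|\theta). \tag{2}
$$

**Higher order interactions.** A basis network for $S$ is a product $\phi_S(\mathbf x_S|\theta_S)=\prod_{j\in S}\phi_j(x_j|\theta_j)$, where $\theta_S=(\theta_j)_{j\in S}$. A TPNN is a linear combination of $K_S$ such products. An ANOVA-T$^d$PNN is a constant plus one TPNN for each $S$ with $1\le|S|\le d$.

### 3.3. Universal approximation theorem

**Theorem 3.1.** *Let the $\mu_j$ be arbitrary probability measures, and let $g_{0,S}:\mathcal X_S\to\mathbb R$ be $L$-Lipschitz and satisfy (1). For every integer $K_S\ge1$, there are $\beta_{S,k}$ and $\theta_{S,k}$, $k\in[K_S]$, such that*
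$$
\Big\|g_{0,S}-\sum_{k=1}^{K_S}\beta_{S,k}\,\phi_S(\cdot|\theta_{S,k})\Big\|_\infty<C_S\,\frac{|S|}{K_S^{1/|S|}+1},
\qquad C_S=3\cdot2^{|S|}aL .
$$

Theorem 3.3 of Park et al. (2025a) is this inequality with an unspecified constant $C_S$, for marginals with densities bounded above and below. Summing over components gives their Corollary 3.4, again for arbitrary marginals.

**Corollary 3.2.** *Let $g_0=\beta_0+\sum_{1\le|S|\le d}g_{0,S}$, where each $g_{0,S}$ is $L$-Lipschitz and satisfies (1). For any integers $K_S\ge1$, some ANOVA-T$^d$PNN $f$ with $K_S$ basis networks for component $S$ satisfies*
$$
\|g_0-f\|_\infty<3\cdot2^daL\sum_{1\le|S|\le d}\frac{|S|}{K_S^{1/|S|}+1}.
$$

### 3.4. Extension to a constant independent of the order

The original theorem lets $C_S$ depend on $S$, so Theorem 3.1 already proves it in full. One further argument removes this dependence.

**Proposition 3.3.** *Theorem 3.1 holds with $C_S=8aL$.*

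## 4. Comparison with the original proof

The table lists the tasks in Appendix A of Park et al. (2025a) and what replaces them in the proof of Theorem 3.1.

| Task | Original proof | Present proof |
|---|---|---|
| Grid | Quantiles of $\mu_j$, controlled by density bounds | Equally spaced points |
| Coefficients | Ratios of weighted integrals | Values of the target |
| Error bound | Tail and mass estimates (Lemma A.1), then a split into near and far cells | One first moment |
| Conversion to a TPNN | Induction over thresholds (Lemma A.2) inside an induction over coordinates (Lemma A.3) | Center each factor and use (2) |
| Order of the component | First $\lvert S\rvert=1$, then general $S$ | One argument |

The saving comes from imposing the constraint last. The error estimate then does not involve the $\mu_j$, and the conversion to a TPNN places no condition on the coefficients.

## 5. Conclusion

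Universal approximation by TPNN follows from two facts: noisy rounding produces a tensor product of sigmoids, and centering turns any such expansion into a TPNN. Neither fact needs densities, so the guarantee also holds when the sum-to-zero condition is imposed with empirical marginals. Our construction uses fixed thresholds. It does not address how much is gained by learning them.

# Appendix

## A. Proof of Theorem 3.1

Relabel so that $S=[d]$, and write $g=g_{0,S}$. There are two steps.

- We approximate $g$ by a function $F$, ignoring the constraint.
- We center $F$ and obtain a TPNN.

Put $m=\lfloor K_S^{1/d}\rfloor\ge1$ and $\delta=a/(m+1)$, and fix any $\gamma\in(0,\delta/2]$. Extend $g$ to an $L$-Lipschitz function on $\mathbb R^d$ by McShane's (1934) formula $\mathbf x\mapsto\inf_{\mathbf y\in\mathcal X_S}\{g(\mathbf y)+L\|\mathbf x-\mathbf y\|_1\}$.

**Step 1. Approximating by noisy rounding.**

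Cut $[-a,a]$ into $m+1$ intervals of length $2\delta$, with midpoints $t_0<\dots<t_m$. For $y\in\mathbb R$, let $q(y)$ be the midpoint nearest to $y$, with ties broken upward. Let $Z_1,\dots,Z_d$ be independent with distribution function $\sigma$. They are symmetric, and $\mathbb E|Z_j|=2\int_0^\infty\sigma(-u)\,du\le2\int_0^\infty e^{-u}\,du=2$. For $\mathbf x\in\mathcal X_S$, define
$$
T_j=q(x_j+\gamma Z_j),\qquad F(\mathbf x)=\mathbb E\,g(T_1,\dots,T_d).
$$
Clipping $x_j+\gamma Z_j$ to $[-a,a]$ does not change $T_j$ and does not increase the distance to $x_j$. Rounding then moves the clipped point by at most $\delta$. Hence
$$
\mathbb E|T_j-x_j|\le\delta+\gamma\,\mathbb E|Z_j|\le2\delta, \tag{3}
$$
and the Lipschitz condition gives $\|g-F\|_\infty\le2Ld\delta$.

For $k\in[m]$, let $\theta_k=(t_k-\delta,\gamma)$ and $s_k=s_{\theta_k}$. Then
$$
\mathbb P(T_j\ge t_k)=\mathbb P(x_j+\gamma Z_j\ge t_k-\delta)=s_k(x_j).
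$$
Set $s_0=1$, $s_{m+1}=0$ and $\ell_k=s_k-s_{k+1}$, so that $\mathbb P(T_j=t_k)=\ell_k(x_j)$ for $0\le k\le m$. By independence,
$$
F(\mathbf x)=\sum_{\mathbf k\in\{0,\dots,m\}^d}c_{\mathbf k}\prod_{j=1}^d\ell_{k_j}(x_j), \tag{4}
$$
where $c_{\mathbf k}=g(t_{k_1},\dots,t_{k_d})$.

**Step 2. Centering.**

For bounded measurable $v$ on $\mathcal X_S$, let
$$
P_jv=v-\int v\,\mu_j(dx_j),\qquad P=P_1\cdots P_d .
$$
Each $P_j$ is linear, at most doubles the supremum norm, and fixes $g$ by (1). So $\|Pv\|_\infty\le2^d\|v\|_\infty$ and $Pg=g$. On a product of univariate functions, $P$ centers each factor:
$$
P\prod_{j=1}^dv_j(x_j)=\prod_{j=1}^d\Big(v_j(x_j)-\int v_j\,d\mu_j\Big). \tag{5}
$$

Whatever its coefficients, a function of the form (4) is a linear combination of the products $\prod_js_{k_j}(x_j)$ with $\mathbf k\in\{0,\dots,m\}^d$. If some $k_j=0$, that factor is constant, and $P$ sends the product to zero. By (5) and (2), $P$ sends each of the other $m^d$ products to a multiple of the basis network $\prod_j\phi_j(x_j|\theta_{k_j})$. Thus $PF$ is a TPNN with $m^d\le K_S$ basis networks. Adding terms with zero coefficients makes the number exactly $K_S$.

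**Completion of the proof.**

Since $K_S^{1/d}+1<m+2\le\frac32(m+1)$, we have $2\delta<3a/(K_S^{1/d}+1)$. Therefore
$$
\|g-PF\|_\infty=\|P(g-F)\|_\infty\le2^d\cdot2Ld\delta<3\cdot2^daL\,\frac{d}{K_S^{1/d}+1}.\qquad\blacksquare
$$

## B. Proof of Proposition 3.3

Keep the notation of Appendix A. We replace the point values in (4) by local averages, an idea taken from Park et al. (2025a). For small $\gamma$, centering then has almost no effect.

**Step 1. Approximating with local averages.**

As $\gamma\downarrow0$, each $\ell_k$ converges pointwise to a function $\ell_k^0\ge0$. These limits sum to 1, and $\ell_k^0(y)=0$ whenever $y\in[-a,a]$ and $|y-t_k|>\delta$. Put $w_{j,k}=\int\ell_k^0\,d\mu_j$, and define probability measures $\nu_{j,k}$ on $\mathcal X_j$ as follows.

- If $w_{j,k}>0$, let $d\nu_{j,k}=\ell_k^0\,d\mu_j/w_{j,k}$.
- If $w_{j,k}=0$, let $\nu_{j,k}$ be the point mass at some $y\in\mathcal X_j$ with $|y-t_k|\le\operatorname{dist}(t_k,\mathcal X_j)+\delta$.

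Then $\sum_kw_{j,k}\nu_{j,k}=\mu_j$. In both cases, for every $x\in\mathcal X_j$ and $\nu_{j,k}$-almost every $y$, we have $|y-t_k|\le|x-t_k|+\delta$, and hence $|x-y|\le2|x-t_k|+\delta$.

Let $F_\gamma$ be the function (4) with the coefficients
$$
c_{\mathbf k}=\int g\,d(\nu_{1,k_1}\otimes\dots\otimes\nu_{d,k_d}),
$$
which do not depend on $\gamma$. For $\mathbf x\in\mathcal X_S$, we have $|g(\mathbf x)-c_{\mathbf k}|\le L\sum_j(2|x_j-t_{k_j}|+\delta)$. Averaging with the probabilities $\prod_j\ell_{k_j}(x_j)$ and using (3) gives
$$
\|g-F_\gamma\|_\infty\le5Ld\delta\qquad\text{for all }\gamma\in(0,\delta/2]. \tag{6}
$$

**Step 2. Centering.**

Fix $j$ and all indices other than $k_j$. Since $\sum_kw_{j,k}\nu_{j,k}=\mu_j$, Fubini's theorem and (1) give $\sum_{k_j}w_{j,k_j}c_{\mathbf k}=0$. It follows that
$$
F_\gamma(\mathbf x)=\sum_{\mathbf k}c_{\mathbf k}\prod_{j=1}^d\big(\ell_{k_j}(x_j)-w_{j,k_j}\big),
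$$
because, on expanding the product, each term containing a factor $w_{j,k_j}$ sums to zero over $k_j$.

By (5), $PF_\gamma$ is the same expression with $\int\ell_{k_j}d\mu_j$ in place of $w_{j,k_j}$. All factors lie in $[-1,1]$, so
$$
\|F_\gamma-PF_\gamma\|_\infty\le\sum_{\mathbf k}|c_{\mathbf k}|\sum_{j=1}^d\Big|\int\ell_{k_j}\,d\mu_j-w_{j,k_j}\Big|. \tag{7}
$$
The right side tends to 0 as $\gamma\downarrow0$, by dominated convergence.

**Completion of the proof.**

Choose $\gamma\in(0,\delta/2]$ so that the right side of (7) is at most $Ld\delta/3$. By Step 2 of Appendix A, $PF_\gamma$ is a TPNN with $K_S$ basis networks. By (6) and $2\delta<3a/(K_S^{1/d}+1)$,
$$
\|g-PF_\gamma\|_\infty\le\frac{16}{3}Ld\delta<8aL\,\frac{d}{K_S^{1/d}+1}.\qquad\blacksquare
$$
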